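# LOCATING THE SOLUTION OF A GENERALIZED VARIATIONAL INEQUALITY FROM ITS MERIT FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We ask how many evaluations of merit functions are needed to locate the solution of a generalized variational inequality in $\mathbb R^n$. The assumptions are those of Solodov's error bounds: $g$-strong monotonicity with modulus $\mu$ and Lipschitz-continuity with modulus $L$, both only with respect to the solution. For fixed $\kappa=L^2/\mu>1$, a solution in the unit ball and sufficiently small accuracy $\varepsilon$, the answer is $\kappa^{n+o(n)}\ln(1/\varepsilon)$. The norm of one natural residual suffices. No randomized method improves the base $\kappa$, even if it sees the residual vectors, regularized-gap functions and D-gap functions for all parameters. The main tool is an exponentially sharp theorem on separating a probability measure by an annulus.

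**Key words.** Variational inequality, merit function, error bound, oracle complexity, stochastic localization.

**AMS subject classifications.** 90C33, 90C60, 52A23.

## 1 Introduction

Let $F,g:\mathbb R^n\to\mathbb R^n$, and let $f:\mathbb R^n\to(-\infty,+\infty]$ be proper, convex and lower semicontinuous. The generalized variational inequality GVIP$(F,g,f)$ asks for a point $\bar x$ with
$$-F(\bar x)\in\partial f(g(\bar x)).$$
The classical problem corresponds to $g(x)=x$, with $f$ the indicator function of a closed convex set. For $\alpha>0$, let $V_\alpha(x)$ and $y_\alpha(x)$ be the optimal value and the solution of
$$\min_y\Big\{f(y)+\langle F(x),y-g(x)\rangle+\frac1{2\alpha}\|y-g(x)\|^2\Big\}.$$
Extending constructions known for the classical problem [6, 15, 16], Solodov [19] studied the *natural residual*, the *regularized-gap function* and the *D-gap function*:
$$R_\alpha=g-y_\alpha,\qquad G_\alpha=f\circ g-V_\alpha,\qquad H_{\alpha,\beta}=V_\beta-V_\alpha\quad(\alpha>\beta>0).$$
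He showed that, for suitable parameters, each bounds the distance to a solution $\bar x$ if, for all $x$,
$$\begin{gathered}\langle F(x)-F(\bar x),g(x)-g(\bar x)\rangle\ge\mu\|x-\bar x\|^2,\\ \|F(x)-F(\bar x)\|\le L\|x-\bar x\|,\qquad\|g(x)-g(\bar x)\|\le L\|x-\bar x\|.\end{gathered}\tag{1}$$
Here $\mu,L>0$. We put $\kappa=L^2/\mu$ and assume throughout that $\kappa>1$.

Thus one value of a merit function tells us roughly how far away the solution is. How many values are needed to tell where it is?

If $g(x)=x$, the number does not depend on $n$: for $\alpha=\mu/L^2$, the step $x\mapsto x-R_\alpha(x)$ multiplies the error by at most $(1-\mu^2/L^2)^{1/2}$. For general $g$, we show that the number is
$$\kappa^{\,n+o(n)}\ln(1/\varepsilon)$$
when $\kappa$ is fixed, $\|\bar x\|\le1$, and the required accuracy $\varepsilon$ is below a threshold depending only on $\kappa$. The upper bound uses only $\|R_1\|$. The lower bound allows all of $R_\alpha,G_\alpha,H_{\alpha,\beta}$ at once. If only $\|R_\alpha\|$ is available, for one $\alpha$, the base becomes $\kappa(\alpha+1/\alpha)/2$. If $F$ and $g$ themselves are available, the cost is still exponential and the base improves by a factor of at most $7$; we do not determine it exactly in that case. We count evaluations only, not arithmetic operations. The lower bounds concern (1) as stated, and not its stronger version for all pairs of points.

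These results come from a statement about arbitrary two-sided error bounds. If a function gives the distance to an unknown point up to a fixed factor $q>1$, then the base of the cost of locating the point is exactly $(q+1/q)/2$. Searching over an economical covering [18] gives only the base $q$.

We are not aware of earlier work that determines this base. Moran and Nesterova [13] study approximate distance queries, mainly the best accuracy attainable as the number of queries grows. Linear convergence results based on the D-gap function, such as [11], concern $g(x)=x$. Resolvent methods for monotone pairs of operators [9] assume that an auxiliary nonlinear problem can be solved at each step. Hiding a random direction is a standard route to lower bounds [14, 17], and we use it too. The main work here is the matching upper bound.

Norms are Euclidean, balls are closed, and $e_1,\dots,e_n$ is the standard basis. For $q>1$ we write
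$$b(q)=\tfrac12(q+1/q).$$
A *$q$-estimate* for $\bar x$ is a function $\varphi$ such that
$$\|x-\bar x\|\le\varphi(x)\le q\|x-\bar x\|\quad\forall\,x\in\mathbb R^n.$$

## 2 Natural residual

Since constants will be raised to the power $n$, we need the best ones. For $\alpha>0$, define $0<c_-<c_+$ by
$$c_-^2+c_+^2=(1+\alpha^2)L^2,\qquad c_-c_+=\alpha\mu,$$
and put $q_\alpha=c_+/c_-$. Then
$$b(q_\alpha)=\frac\kappa2\Big(\alpha+\frac1\alpha\Big).\tag{2}$$

**Theorem 1** *Suppose that (1) holds at a solution $\bar x$. Then*
$$c_-\|x-\bar x\|\le\|R_\alpha(x)\|\le c_+\|x-\bar x\|\quad\forall\,x\in\mathbb R^n.$$
*In particular, $\|R_\alpha\|/c_-$ is a $q_\alpha$-estimate for $\bar x$.*

**Proof.** Put $h=\|x-\bar x\|$, $R=R_\alpha(x)$, $u=g(x)-g(\bar x)$ and $w=\alpha(F(x)-F(\bar x))$. We have
$$R/\alpha-F(x)\in\partial f(g(x)-R),\qquad -F(\bar x)\in\partial f(g(\bar x)).$$
As in [19], monotonicity of $\partial f$ gives $\langle R-w,u-R\rangle\ge0$. Hence
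$$0\le\|R\|^2+\langle u,w\rangle\le\|R\|\,\|u+w\|.$$
Squaring and cancelling $2\|R\|^2\langle u,w\rangle$, we obtain
$$\|R\|^4+\langle u,w\rangle^2\le\|R\|^2(\|u\|^2+\|w\|^2).$$
By (1), it follows that $\|R\|^4+\alpha^2\mu^2h^4\le(1+\alpha^2)L^2h^2\|R\|^2$. This is the inequality $(\|R\|^2-c_-^2h^2)(\|R\|^2-c_+^2h^2)\le0$. ∎

The constant $1/c_-$ is smaller than the constant $(L/\mu)(1+1/\alpha)$ of [19, Theorem 2]. It cannot be improved, because every continuous function between the two bounds is the norm of a residual.

**Lemma 2** *Let $n\ge2$, let $f$ be the indicator function of $\{y\mid y_1=0\}$, and let $\bar x\in\mathbb R^n$.*

*(a) For every continuous $q_\alpha$-estimate $\varphi$ for $\bar x$, there are continuous $F,g$ such that $\bar x$ is a solution, (1) holds, and $\|R_\alpha\|=c_-\varphi$.*

*(b) For every continuous $q_1$-estimate $\varphi$ for $\bar x$, there are continuous $F,g$ such that $\bar x$ is a solution, (1) holds, and all the values $R_\alpha(x),G_\alpha(x),H_{\alpha,\beta}(x)$ are determined by $\varphi(x)$, through formulas involving only $L,\mu,\alpha,\beta$.*

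**Proof.** Let $h=\|x-\bar x\|$, and define $\omega\in(0,\pi/4)$ by $\sin2\omega=1/\kappa$. Take
$$g(x)=Lh\,(\sin\psi,\cos\psi,0,\dots,0),\qquad F(x)=Lh\,(\cos\chi,\sin\chi,0,\dots,0),$$
where the angles depend continuously on $x\ne\bar x$. Both maps are continuous and vanish at $\bar x$, which is therefore a solution. Condition (1) holds whenever $\sin(\psi+\chi)\ge\sin2\omega$. Moreover,
$$R_\alpha=(g_1,\alpha F_2,0,\dots,0),\qquad V_\alpha=-F_1g_1+\frac{g_1^2}{2\alpha}-\frac{\alpha F_2^2}2.$$

For (a), let $\chi=2\omega-\psi$. Then $\|R_\alpha(x)\|/h$ is the norm of
$$L\begin{pmatrix}0&1\\ \alpha\sin2\omega&-\alpha\cos2\omega\end{pmatrix}\begin{pmatrix}\cos\psi\\ \sin\psi\end{pmatrix}.$$
The matrix, including the factor $L$, has singular values $c_-$ and $c_+$. On a suitable interval of values of $\psi$, this norm increases strictly from $c_-$ to $c_+$. Choose $\psi$ in that interval so that the norm equals $c_-\varphi(x)/h$.

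For (b), note that $q_1=\cot\omega$. We can therefore choose $\psi=\chi\in[\omega,\pi/2-\omega]$ with $h\sin\psi=\varphi(x)\sin\omega$. Writing $z=L\varphi(x)\sin\omega$, we get
$$R_\alpha(x)=(z,\alpha z,0,\dots,0),\qquad H_{\alpha,\beta}(x)=\frac{z^2}2\Big(\frac1\beta-\frac1\alpha+\alpha-\beta\Big).$$
Finally, $G_\alpha(x)=0$ if $z=0$, and $G_\alpha(x)=+\infty$ otherwise. ∎

## 3 Separating annuli

Suppose that some candidates for $\bar x$ lie within distance $r$ of $x$, and others lie farther than $qr$. Then the value of a $q$-estimate at $x$ excludes one of the two groups. We want both groups to be as large as possible.

Such annuli are known as ring separators in nearest neighbour search [7, 8]. The covering argument in [7] gives a mass exponentially small in the dimension, without the optimal base. To obtain that base, we construct the two groups as posterior distributions driven by opposite Gaussian noises.

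Let $Q$ be a finitely supported probability measure on $\mathbb R^n$. Let $Y$ have law $Q$, let $B_t$ be an independent standard Brownian motion, and put $X_t=tY+B_t$. The law of $Y$ given $(X_r)_{r\le t}$ is
$$\pi_t(y)\ \propto\ Q(y)\exp\big(\langle X_t,y\rangle-t\|y\|^2/2\big).$$
This is Eldan's stochastic localization [5], in the form described in [4]. Denote the mean and covariance of $\pi_t$ by $m_t$ and $\Sigma_t$, and put
$$v(t)=\mathbb E\|Y-m_t\|^2=\mathbb E\operatorname{tr}\Sigma_t,\qquad I(t)=\mathbb E\ln\frac{\pi_t(Y)}{Q(Y)}.$$
We use the following standard facts [3, 4]. The process $W_t=X_t-\int_0^tm_r\,dr$ is a standard Brownian motion in the filtration of $X$, and
$$dm_t=\Sigma_t\,dW_t,\qquad I(t)=\frac12\int_0^tv(r)\,dr.\tag{3}$$

The differential inequality in the next proof is the one behind Costa's entropy power inequality [2]. A related correlation estimate under an information constraint appears in [1].

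**Lemma 3** *For every $s>0$, there is a pair of random measures $(\pi,\pi')$, each distributed as $\pi_s$, whose means satisfy*
$$\mathbb E\|m-m'\|^2\ge4v(s)\big(e^{2I(s)/n}-1\big).$$

**Proof.** We may assume that $v(s)>0$. Since $v(t)=\mathbb E\|Y\|^2-\mathbb E\|m_t\|^2$, relation (3) gives
$$v'(t)=-\mathbb E\operatorname{tr}(\Sigma_t^2)\le-v(t)^2/n.$$
Hence $v(t)e^{2I(t)/n}$ is nonincreasing. With $A=(\int_0^sv(t)^2dt)^{1/2}$, we obtain
$$A^2\ge v(s)e^{2I(s)/n}\int_0^sv(t)e^{-2I(t)/n}\,dt=n\,v(s)\big(e^{2I(s)/n}-1\big).$$

The vector $Z=A^{-1}\int_0^sv(t)\,dW_t$ is standard Gaussian, because $v$ is deterministic. By the Itô isometry,
$$\mathbb E\langle m_s,Z\rangle=A^{-1}\int_0^sv(t)\,\mathbb E\operatorname{tr}\Sigma_t\,dt=A.$$
Now draw a standard Gaussian vector $\zeta$. Draw $\pi$ from the conditional law of $\pi_s$ given $Z=\zeta$, and draw $\pi'$ from its conditional law given $Z=-\zeta$. Both have the law of $\pi_s$, and
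$$2A=\mathbb E\langle m-m',\zeta\rangle\le\big(n\,\mathbb E\|m-m'\|^2\big)^{1/2}.$$
The assertion follows. ∎

**Theorem 4** *For every $q>1$ and $\eta\in(0,1)$, there are $C$ and $n_0$ with the following property. Let $n\ge n_0$ and*
$$p=b(q)^{-n}\exp\big(-C\sqrt{n\ln n}\big).$$
*If $P$ is a finitely supported probability measure on the unit ball of $\mathbb R^n$, then either some ball of radius $\eta$ has mass at least $p$, or there are $x\in\mathbb R^n$ and $r\ge0$ with*
$$P\{y\mid\|y-x\|\le r\}\ge p,\qquad P\{y\mid\|y-x\|\ge qr+1/n\}\ge p.\tag{4}$$

**Proof.** Write $b=b(q)$, $\lambda=\sqrt{n\ln n}$ and $\ell=n\ln b+\lambda$. All constants depend only on $q$ and $\eta$, and $n$ is large. We shall choose $C\ge2$. Suppose that both alternatives fail. In particular, every ball of radius $\eta$ has mass less than $e^{-\ell-\lambda}$.

*Step 1: making the information nearly constant.* For a finitely supported probability measure $Q$ on the unit ball and $\|y\|\le1$, put
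$$\iota_s^Q(y)=-\ln\int\exp\Big(\langle B_s,z-y\rangle-\frac s2\|z-y\|^2\Big)\,dQ(z).$$
If $Y$ has law $Q$, then $\iota_s^Q(Y)=\ln(\pi_s(Y)/Q(Y))$. The variable $\iota_s^Q(y)$ is a $2$-Lipschitz function of $B_s$. By Gaussian concentration [10],
$$\Pr\{\iota_s^Q(y)\ge\mathbb E\iota_s^Q(y)+u\}\le e^{-u^2/(8s)},\qquad u\ge0.\tag{5}$$

Let $i_s(y)=\mathbb E\iota_s^P(y)$. Then $i_0(y)=0$ and
$$|i_{s+1}(y)-i_s(y)|\le2\,\mathbb E\|B_{s+1}-B_s\|+2\le4\sqrt n.$$

We claim that $i_s(y)\ge\ell$ for $s=C_1n$, where $C_1$ is a large integer. In the integral defining $\iota_s^P(y)$, the part over $\|z-y\|\le\eta$ has expectation less than $e^{-\ell-\lambda}$. With probability at least $3/4$, it is at most $4e^{-\ell-\lambda}$. Also with probability at least $3/4$, we have $\|B_s\|\le2\sqrt{sn}$. The remaining part is then at most
$$\exp\big(n(4\sqrt{C_1}-C_1\eta^2/2)\big)\le e^{-\ell-\lambda},$$
provided that $C_1$ is large enough. Thus $\iota_s^P(y)\ge\ell+\lambda-\ln5$ with probability at least $1/2$. By (5), $i_s(y)\ge\ell+\lambda-O(\sqrt n)\ge\ell$, as claimed.

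Consequently, each $y$ in the support of $P$ has an integer $s\in[1,C_1n]$ such that
$$\ell\le i_s(y)\le\ell+4\sqrt n.$$
One value of $s$ works on a set of mass at least $1/(C_1n)$. Fix this $s$, and let $Q$ be $P$ conditioned on that set. Then $Q\le C_1nP$. From now on the localization process is the one associated with $Q$. Since $\iota_s^Q\ge\iota_s^P-\ln(C_1n)$, we have
$$I(s)\ge\ell-\ln(C_1n)\ge n\ln b+\sqrt n.\tag{6}$$

*Step 2: the posterior avoids sets of small mass.* The variable $\exp(\iota_s^Q(Y)-\iota_s^P(Y))$ is the density of $X_s$ under the prior $P$ divided by its density under the prior $Q$, evaluated at $X_s$. Its expectation is $1$, so it exceeds $n$ with probability at most $1/n$. By (5), the probability that $\iota_s^P(Y)$ exceeds $\ell+4\sqrt n+\sqrt{8C_1}\,\lambda$ is also at most $1/n$. Hence, for some $C_2\ge1$ independent of $C$,
$$\Pr\{\pi_s(Y)/Q(Y)>b^ne^{C_2\lambda}\}\le2/n.$$
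We choose $C=C_2+1$.

Take the pair $(\pi,\pi')$ of Lemma 3 and, given this pair, draw $Y$ from $\pi$ and $Y'$ from $\pi'$. If a set $D$ is determined by the pair and always satisfies $P(D)<p$, then
$$\Pr\{Y\in D\}\le\frac2n+b^ne^{C_2\lambda}\,C_1np\le\frac3n.\tag{7}$$
The same holds for $Y'$. Taking for $D$ the ball of radius $\eta$ about $m$, we obtain $v(s)\ge\eta^2/2$.

*Step 3: choosing the centre.* Put
$$x=\frac{q^2m-m'}{q^2-1},\qquad\Delta=\|x-Y'\|^2-q^2\|x-Y\|^2.$$
By Lemma 3, the identity $b^2=1+(q^2-1)^2/(4q^2)$, and (6),
$$\begin{aligned}\mathbb E\Delta&=\frac{q^2}{q^2-1}\,\mathbb E\|m-m'\|^2-(q^2-1)v(s)\\&\ge\frac{4q^2v(s)}{q^2-1}\big(e^{2I(s)/n}-b^2\big)\ \ge\ \frac{4\eta^2}{\sqrt n}.\end{aligned}\tag{8}$$

Let $D$ consist of those $y$ in the support of $P$ for which
$$P\{z\mid\|z-x\|\le\|y-x\|\}<p.$$
Define $D'$ in the same way, with $\|z-x\|\ge\|y-x\|$. Considering a point of $D$ farthest from $x$ and a point of $D'$ nearest to $x$, we see that $P(D)<p$ and $P(D')<p$.

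By (7), with probability at least $1-6/n$ we have $Y\notin D$ and $Y'\notin D'$. On this event, the failure of (4) for $r=\|x-Y\|$ implies that
$$\|x-Y'\|-q\|x-Y\|<1/n.$$
Since $\|x\|\le(q^2+1)/(q^2-1)$, the sum $\|x-Y'\|+q\|x-Y\|$ is bounded by a constant $K$. Therefore $\mathbb E\Delta\le(K+6K^2)/n$, which contradicts (8) for large $n$. ∎

## 4 Distance estimates

A *method* chooses points adaptively, receives the prescribed information at each of them, and returns a point after at most $N$ evaluations. It knows that $\|\bar x\|\le1$. A randomized method may also use an independent random seed, and its rules are measurable.

We say that a search problem *has base $b$* if there are positive constants $c,C,n_0,\varepsilon_0$ such that the following hold for all $n\ge n_0$ and $0<\varepsilon\le\varepsilon_0$.

(U) Some deterministic method returns a point within $\varepsilon$ of $\bar x$ on every instance, with
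$$N\le b^n\,e^{C\sqrt{n\ln n}}\,\ln(1/\varepsilon).$$

(L) Every randomized method that does so with probability at least $1/2$ on every instance has
$$N\ge\frac{c\,b^n}{\ln n}\,\ln(1/\varepsilon).$$

**Theorem 5** *For fixed $q>1$, locating $\bar x$ from the values of an unknown $q$-estimate has base $b(q)$. The constants depend only on $q$, and (L) holds already for continuous estimates.*

**Proof.** *Upper bound.* It suffices to find a point within $1/2$ of $\bar x$, since we can then recentre, rescale and repeat $\lceil\log_2(1/\varepsilon)\rceil$ times. We eliminate candidates, in the spirit of the halving algorithm [12].

Put $\eta=1/(4q)$ and $\delta=1/(4qn)$. Start with a $\delta$-net $S$ in the unit ball, with $|S|\le(3/\delta)^n$. Apply Theorem 4 to the uniform measure on $S$, and evaluate $\varphi$ at the centre $x$ of the resulting ball or annulus. If $\varphi(x)\le1/2$, return $x$. Otherwise keep only those $y\in S$ for which
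$$\varphi(x)/q-\delta\le\|x-y\|\le\varphi(x)+\delta,\tag{9}$$
and repeat. A point of the net within $\delta$ of $\bar x$ is never removed.

Each step that does not stop removes at least a fraction $p$ of $S$. In the case of a ball, all its points are removed, because $\varphi(x)/q-\delta>\eta$. In the case of an annulus, if points of both sets in (4) satisfied (9), we would have
$$qr+1/n\le\varphi(x)+\delta\le q(r+\delta)+\delta<qr+1/n.$$
Hence the procedure stops after at most $1+p^{-1}n\ln(3/\delta)$ evaluations. This proves (U).

*Lower bound.* Put $t=(q^2-1)/(q^2+1)$ and $b=b(q)$, so that
$$\frac{1+t}{1-t}=q^2,\qquad1-t^2=b^{-2}.$$
Let $n>8/t$, $a=\frac12\sqrt{1-t}$ and $\varepsilon\le a^2$. Let $J$ be the largest integer with $an^{1-J}>\varepsilon$. Then $J\ge1$ and $J\ge\ln(1/\varepsilon)/(2\ln n)$.

Choose independent uniform unit vectors $w_1,\dots,w_J$, and set
$$r_j=\tfrac12n^{1-j},\qquad y_0=0,\qquad y_j=y_{j-1}+r_jw_j,\qquad\bar x=y_J.$$
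Then $\|\bar x\|\le1$. Define
$$d_j(x)=\big(r_j^2+\|x-y_{j-1}\|^2\big)^{1/2},\qquad\sigma_j(x)=\frac{2r_j\langle x-y_{j-1},w_j\rangle}{d_j(x)^2}.$$
We have $\|x-y_j\|^2=(1-\sigma_j)d_j^2\le2d_j^2$ and $\|\bar x-y_j\|\le2d_j/n$. Thus $\|x-\bar x\|^2/d_j^2$ differs from $1-\sigma_j$ by at most $7/n$, and
$$|\sigma_j(x)|\le t-7/n\quad\Longrightarrow\quad\sqrt{1-t}\,d_j(x)\le\|x-\bar x\|\le\sqrt{1+t}\,d_j(x).\tag{10}$$

Let $\theta_j(x)\in[0,1]$ be a fixed continuous function of $|\sigma_j(x)|$, equal to $1$ for $|\sigma_j|\le t-8/n$ and to $0$ for $|\sigma_j|\ge t-7/n$. Put
$$\varphi_{J+1}(x)=\|x-\bar x\|,\qquad\varphi_j=\theta_j\sqrt{1+t}\,d_j+(1-\theta_j)\varphi_{j+1}.$$
By (10) and downward induction, $\varphi=\varphi_1$ is a continuous $q$-estimate.

For a fixed unit vector $u$ and a uniform unit vector $w$ in $\mathbb R^n$, we have the spherical cap estimate
$$\Pr\{|\langle u,w\rangle|>\tau\}\le(1-\tau^2)^{(n-1)/2},\qquad0\le\tau\le1.\tag{11}$$
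Since $2r_j\|x-y_{j-1}\|\le d_j(x)^2$, it follows that for fixed $x,w_1,\dots,w_{j-1}$,
$$\Pr\{\theta_j(x)<1\}\le(b^{-2}+16/n)^{(n-1)/2}\le e^{8b^2}b^{1-n}=:p_0.$$
Let $M=\lfloor1/(8p_0)\rfloor$. For large $n$, this is at least a constant multiple of $b^n$.

Fix the seed of a method. Regard its output as query number $N+1$, repeated indefinitely. Let $T_0=1$, and let $T_j\le\infty$ be the index of the first query at which $\theta_1,\dots,\theta_j$ are all less than $1$. These indices are nondecreasing. Call $j$ *short* if $T_j<\infty$ and $T_j-T_{j-1}<M$.

Compare the actual run with the run in which $\theta_j$ is replaced by the constant $1$. The second run depends only on $w_1,\dots,w_{j-1}$. The two runs make the same queries up to and including number $T_j$, and so they have the same $T_{j-1}$. If $j$ is short, then $\theta_j<1$ at one of the queries $T_{j-1},\dots,T_{j-1}+M-1$ of the second run. Therefore $j$ is short with probability at most $Mp_0\le1/8$.

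By Markov's inequality, with probability at least $3/4$ at most $J/2$ indices are short. In that case $T_J\ge1+MJ/2$. If $N<MJ/2$, the output $x$ then has $\theta_j(x)=1$ for some $j$, and (10) gives
$$\|x-\bar x\|\ge\sqrt{1-t}\,r_J>\varepsilon.$$
Averaging over the seed, we find an instance on which the method fails with probability at least $3/4$. This proves (L). ∎

The proof also shows that, for $\eta\le1/(4q)$, the number $b(q)$ in Theorem 4 cannot be replaced by a smaller one. Otherwise the elimination method would contradict (L).

## 5 Merit functions

We return to GVIP$(F,g,f)$. The instances are all problems that satisfy (1) at a solution $\bar x$ with $\|\bar x\|\le1$. The method knows $f$, $L$ and $\mu$.

**Theorem 6** *Fix $L,\mu>0$ with $\kappa=L^2/\mu>1$.*

*(a) If an evaluation at $x$ returns $\|R_\alpha(x)\|$ for one fixed $\alpha>0$, then locating $\bar x$ has base $\kappa(\alpha+1/\alpha)/2$.*

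*(b) If it returns $R_\alpha(x)$, $G_\alpha(x)$ and $H_{\alpha,\beta}(x)$ for all $\alpha>\beta>0$, then locating $\bar x$ has base $\kappa$. This base is attained using only $\|R_1\|$.*

*The lower bounds hold already for continuous $F$ and $g$, with $f$ the indicator function of a hyperplane.*

**Proof.** By Theorem 1, $\|R_\alpha\|/c_-$ is a $q_\alpha$-estimate. Theorem 5 and (2) give both upper bounds, with $\alpha=1$ in (b).

Conversely, Lemma 2 realizes every continuous $q_\alpha$-estimate in (a), and every continuous $q_1$-estimate in (b), by a problem with the same point $\bar x$. In each case an evaluation can be simulated from one value of the estimate. The lower bounds follow from Theorem 5 and (2). ∎

The infinite values of $G_\alpha$ in Lemma 2(b) are not the source of the difficulty. Replace $f$ there by $f(y)=ky_1^2/2$, and $g$ by $\tilde g=g-(F_1/k)e_1$. Then (1) holds with the moduli $L(1+1/k)$ and $\mu-L^2/k$. For a quadratic $f$, all three merit functions are finite and depend only on $F+\nabla f(\tilde g)$, which here equals $(kz,z,0,\dots,0)$. Starting from slightly better moduli and taking $k$ large, we obtain (L) with any prescribed base in $(1,\kappa)$ for a convex quadratic $f$.

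Our last result limits what can be gained by looking at $F$ and $g$ directly.

**Theorem 7** *Fix $L,\mu>0$ with $\kappa=L^2/\mu>1$, and suppose that an evaluation at $x$ returns $F(x)$ and $g(x)$.*

*(a) If the method is also told $F(\bar x)$ and $g(\bar x)$, then locating $\bar x$ has base $(\kappa+1)/(2\sqrt\kappa)$.*

*(b) Without this extra information, (U) holds with $b=\kappa$ and (L) holds with $b=(\kappa+1)/(2\sqrt\kappa)$. Moreover, if $\kappa>7$, $n\ge3$ and $\varepsilon<7/\kappa$, then every randomized method that succeeds with probability at least $1/2$ on all instances, continuous or not, has $N+1>\frac12(\kappa/7)^{n-2}$.*

**Proof.** By (1), the function
$$\big(\langle F(x)-F(\bar x),g(x)-g(\bar x)\rangle/\mu\big)^{1/2}$$
is a $\sqrt\kappa$-estimate. Conversely, every $\sqrt\kappa$-estimate $\varphi$ gives the instance $f=0$, $F=g=\sqrt\mu\,\varphi\,e_1$. Thus (a) follows from Theorem 5. Together with Theorem 6, this also gives the first sentence of (b).

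For the last assertion, take $f=0$. By scaling, we may assume that $L=1$ and $\mu=1/\kappa$. Put $s=7/\kappa$ and $t=\sqrt{1-s^2}$, and let $\bar x$ be a uniform unit vector orthogonal to $e_n$. Write $x=ru+x_ne_n$, where $r\ge0$ and $u\perp e_n$ is a unit vector, with $u=e_1$ if $r=0$. Set
$$\tau=\langle u,\bar x\rangle,\qquad z=(1+\|x\|^2-2rt)^{1/2}.$$
Since $1+r^2-2rt=(r-t)^2+s^2=(1-rt)^2+r^2s^2$, we have $z\ge\max\{|r-t|,s,rs\}$. Define
$$(F(x),g(x))=\begin{cases}\big(z(u+2e_n)/\sqrt5,\ (ru+ze_n)/\sqrt2\big),&\tau\le t,\\[2pt]\big(x-\bar x,\ x-\bar x+\bar x/\sqrt2\big),&\tau>t.\end{cases}$$
Then $F(\bar x)=0$ and $g(\bar x)=\bar x/\sqrt2$, and (1) is clear when $\tau>t$.

When $\tau\le t$, we have $h^2:=\|x-\bar x\|^2=z^2+2r(t-\tau)\ge z^2$. Together with $\|ru-\bar x\|\le h$, this gives both Lipschitz inequalities. Furthermore,
$$\langle F(x),g(x)-g(\bar x)\rangle=\frac{z(r-\tau+2z)}{\sqrt{10}}\ge\frac{z^2+rs(t-\tau)}{\sqrt{10}}\ge\frac{s\,h^2}{2\sqrt{10}}\ge\frac{h^2}\kappa.$$
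Thus (1) holds everywhere.

The answers in the case $\tau\le t$ do not involve $\bar x$. Fix the seed and run the method on these answers. By symmetry and (11) in dimension $n-1$, each of its queries and its output has $\tau>t$ with probability at most $s^{n-2}/2$. If $N+1\le s^{2-n}/2$, then with probability at least $3/4$ none of them does. The actual run then coincides with this one, and its output is at distance at least $s>\varepsilon$ from $\bar x$. Averaging over the seed completes the proof. ∎

## References

[1] Y. Bai, X. Wu, and A. Özgür. Information constrained optimal transport: From Talagrand, to Marton, to Cover. *IEEE Transactions on Information Theory*, 69:2059–2073, 2023.

[2] M.H.M. Costa. A new entropy power inequality. *IEEE Transactions on Information Theory*, 31:751–760, 1985.

[3] T.E. Duncan. On the calculation of mutual information. *SIAM Journal on Applied Mathematics*, 19:215–220, 1970.

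[4] A. El Alaoui and A. Montanari. An information-theoretic view of stochastic localization. *IEEE Transactions on Information Theory*, 68:7423–7426, 2022.

[5] R. Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *Geometric and Functional Analysis*, 23:532–569, 2013.

[6] M. Fukushima. Equivalent differentiable optimization problems and descent methods for asymmetric variational inequality problems. *Mathematical Programming*, 53:99–110, 1992.

[7] S. Har-Peled and M. Mendel. Fast construction of nets in low-dimensional metrics and their applications. *SIAM Journal on Computing*, 35:1148–1184, 2006.

[8] P. Indyk and R. Motwani. Approximate nearest neighbors: Towards removing the curse of dimensionality. In *Proceedings of the 30th ACM Symposium on Theory of Computing*, pages 604–613, 1998.

[9] B.K. Le, M.N. Dao, and M. Théra. Solving non-monotone inclusions using monotonicity of pairs of operators. arXiv:2501.13637, 2025.

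[10] M. Ledoux. *The Concentration of Measure Phenomenon.* American Mathematical Society, Providence, 2001.

[11] M.H. Li, K.W. Meng, and X.Q. Yang. Kurdyka-Łojasiewicz inequality and error bounds of D-gap functions for nonsmooth and nonmonotone variational inequality problems. *Journal of Global Optimization*, 2025. doi:10.1007/s10898-025-01558-6.

[12] N. Littlestone. Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. *Machine Learning*, 2:285–318, 1988.

[13] S. Moran and E. Nesterova. Reconstruction and secrecy under approximate distance queries. In *Advances in Neural Information Processing Systems*, 2025.

[14] A.S. Nemirovsky and D.B. Yudin. *Problem Complexity and Method Efficiency in Optimization.* Wiley, New York, 1983.

[15] J.-S. Pang. A posteriori error bounds for the linearly-constrained variational inequality problem. *Mathematics of Operations Research*, 12:474–484, 1987.

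[16] J.-M. Peng. Equivalence of variational inequality problems to unconstrained minimization. *Mathematical Programming*, 78:347–355, 1997.

[17] A. Risteski and Y. Li. Algorithms and matching lower bounds for approximately-convex optimization. In *Advances in Neural Information Processing Systems*, 2016.

[18] C.A. Rogers. Covering a sphere with spheres. *Mathematika*, 10:157–164, 1963.

[19] M.V. Solodov. Merit functions and error bounds for generalized variational inequalities. *Journal of Mathematical Analysis and Applications*, 287:405–414, 2003.
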